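# Smallest Ellipsoid Containing a $p$-Sum of Ellipsoids: Exact Solutions and the Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest ellipsoid containing the $p$-sum of $N$ centered ellipsoids in $\mathbb R^d$, with the minimum taken over all ellipsoids rather than over a parametric family. For two summands we determine it for every $p\in[1,\infty]$, which strictly improves Halder's outer ellipsoids when $p>1$. For arbitrarily many summands and $1\le p<2$, we determine the best volume guarantee attainable in polynomial time. Let $\gamma_p$ be the $L_p$ norm of a standard Gaussian variable. A contractive recursion converges to an outer ellipsoid whose volume is within the factor $\gamma_p^{-d}$ of the minimum, and we prove that achieving the factor $C^d$ is NP-hard for every constant $1\le C<\gamma_p^{-1}$. In particular, the base of the classical factor $(\pi/2)^{d/2}$ for Minkowski sums is optimal unless P = NP, even for zonotopes. For $2<p<\infty$, we show that the problem is at least as hard to approximate as the $2\to p$ matrix norm. We also give a recursion for the reach sets of linear systems with $p$-sum uncertainties, $p\le 2$, whose guarantee does not depend on the horizon.

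## I. Introduction

Set-valued estimation and reachability analysis repeatedly replace a combination of ellipsoids by one ellipsoid that contains it. The basic combination is the Minkowski sum, which is the case $p=1$ of Firey's $p$-sum [2]. Halder [1, Theorem 1] proved that, for $p\in[1,\infty)\setminus\{2\}$, the $p$-sum of two centered ellipsoids with shape matrices $Q_1,Q_2$ lies in the ellipsoid with shape matrix

$$Q_{\rm H}(\beta)=(1+1/\beta)^{1/p}Q_1+(1+\beta)^{1/p}Q_2,\qquad \beta>0. \tag{1}$$

He then optimized over $\beta$ and treated longer sums pairwise. This leaves open how far the result is from the smallest outer ellipsoid, and how close any efficient method can come.

Most earlier work concerns $p=1$. There the family (1) contains the smallest ellipsoid [3], and it extends to $N$ summands [4]. Minimizing volume over the extended family is equivalent to the $\mathcal S$-procedure relaxation; see Kaminaga and Sasahara [5]. Ben-Tal and Nemirovski [6], using Nesterov's theorem [7], showed that the relaxation loses at most a factor $(\pi/2)^{d/2}$ in volume.

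A related problem is to find the smallest dilate of a *given* ellipsoid that contains a $p$-sum of segments. This is a matrix norm computation. For $1\le p<2$ it can be approximated within $1/\gamma_p$ [7], [8], and doing better is NP-hard [10], [11]; see [9] for containment problems of this kind in control. These hardness results do not settle the minimum volume problem. They hide one distant point of the body, and an ellipsoid whose shape is free can absorb such a point by stretching one axis. We know of no earlier inapproximability result for the volume, even for $p=1$.

This paper makes three contributions.

1. For two summands, we find the minimum volume outer ellipsoid for all $p$ (Sections III and IV). For $p<2$, the exponent $1/p$ in (1) should be $2/p-1$, and every centered outer ellipsoid then contains a member of the family. For $p\ge2$ there is a closed formula.
2. For $N$ summands and $1\le p<2$, we find the exact worst-case loss of the improved family in each dimension. We compute its best member by a contraction, and extend the method to reach sets (Sections IV and V).
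3. Our main result, Theorem 5, is that no polynomial-time algorithm has a better dimension-free guarantee unless P = NP. The reduction hides an isotropic collection of distant points. For $2<p<\infty$, a different construction transfers the hardness of the $2\to p$ norm to the volume (Section VI).

The upper bounds adapt known techniques, which are credited where they are used.

## II. Preliminaries

*1) Ellipsoids and $p$-sums.* Let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$. For $Q\succeq0$, the ellipsoid $\mathcal E(Q):=Q^{1/2}\mathcal B$ has support function $\sqrt{y^\top Qy}$. Degenerate ellipsoids are allowed, so $\mathcal E(aa^\top)$ is the segment $[-a,a]$. The $p$-sum $\mathcal K_p$ of $\mathcal E(Q_1),\dots,\mathcal E(Q_N)$ is the convex body with support function

$$h(y)=\Big(\sum_{i=1}^N (y^\top Q_iy)^{p/2}\Big)^{1/p},$$

with a maximum when $p=\infty$. Linear maps commute with $p$-sums, and inclusion of convex bodies is equivalent to inequality of their support functions.

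**Assumption 1.** Zero summands have been discarded, and $\sum_iQ_i\succ0$.

If an origin-symmetric body $\mathcal K$ lies in $q+\mathcal E(Q)$, then it lies in $-q+\mathcal E(Q)$, and hence in $\mathcal E(Q)$. So only centered ellipsoids need to be considered. We call $Q$ *outer* for $\mathcal K$ if $\mathcal K\subseteq\mathcal E(Q)$. We measure size by the volume radius:

$$\operatorname{vr}(Q):=(\det Q)^{1/(2d)},\qquad \operatorname{vr}^*(\mathcal K):=\min\{\operatorname{vr}(Q): Q\text{ outer for }\mathcal K\}.$$

The unique minimizer defines the Löwner–John ellipsoid. A factor $C$ in volume radius is a factor $C^d$ in volume.

**Lemma 1.** If $x$ is a random point of $\mathcal K$, then $\operatorname{vr}^*(\mathcal K)\ge \operatorname{vr}(d\,\mathbb E\,xx^\top)$.

*Proof.* If $Q$ is outer, then $\operatorname{tr}(Q^{-1}\mathbb E\,xx^\top)\le1$. The AM–GM inequality gives $\det(Q^{-1}\mathbb E\,xx^\top)\le d^{-d}$. ∎

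*2) Two constants.* Let $g$ be a standard Gaussian vector in $\mathbb R^r$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^r$. For $1\le p<2$, put

$$\gamma_p:=(\mathbb E|g_1|^p)^{1/p},\qquad \kappa_{p,r}:=r^{-1/2}(\mathbb E|\theta_1|^p)^{-1/p}.$$

Polar coordinates give $\gamma_p\kappa_{p,r}=(\mathbb E\|g\|_2^p)^{1/p}/\sqrt r$. Hence $\kappa_{p,1}=1$, $\kappa_{p,r}<1/\gamma_p$, and $\kappa_{p,r}\to1/\gamma_p$ as $r\to\infty$. Also $1/\gamma_1=\sqrt{\pi/2}$.

*3) Order-preserving maps.* The open positive orthant is complete in Thompson's metric $\delta(t,t'):=\max_i|\log(t_i/t_i')|$. We use the following standard fact.

**Lemma 2.** An order-preserving self-map of the open orthant that is homogeneous of degree $\alpha\in(0,1)$ contracts $\delta$ by the factor $\alpha$. In particular, it has a unique fixed point.

*Proof.* Apply the map to $e^{-\delta(t,t')}t'\le t\le e^{\delta(t,t')}t'$, and use Banach's fixed point theorem. ∎

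## III. Parameterized Outer Ellipsoids

In this section $1\le p<2$. Let $s:=2/p-1\in(0,1]$, and let $\Delta$ be the set of positive vectors in $\mathbb R^N$ with sum one. For any positive vector $t$, define

$$Q(t):=\sum_{i=1}^N t_i^{-s}Q_i. \tag{2}$$

The choice of $s$ comes from the following identity.

**Lemma 3.** For every nonnegative $z\in\mathbb R^N$,

$$\Big(\sum_i z_i^{p/2}\Big)^{2/p}=\inf_{t\in\Delta}\sum_i t_i^{-s}z_i.$$

If $z$ is positive, the infimum is attained only at $t_i\propto z_i^{p/2}$.

*Proof.* Since $sp/2=1-p/2$, Hölder's inequality gives

$$\sum_i z_i^{p/2}=\sum_i(t_i^{-s}z_i)^{p/2}\,t_i^{1-p/2}\le\Big(\sum_it_i^{-s}z_i\Big)^{p/2}.$$

For positive $z$, equality holds exactly at the stated $t$. For general $z$, approximate from above by positive vectors. ∎

The next theorem compares the family (2) with an arbitrary outer ellipsoid.

**Theorem 1.** Let $1\le p<2$, and let $r$ be a positive integer such that $r\ge d$ or $(r+1)(r+2)/2>N$.

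(i) $Q(t)$ is outer for $\mathcal K_p$ for every $t\in\Delta$.

(ii) For every outer $Q$, there is $t\in\Delta$ with $Q(t)\preceq\kappa_{p,r}^2Q$.

In particular, for $N=2$, a matrix $Q$ is outer if and only if $Q\succeq Q(t)$ for some $t\in\Delta$.

*Proof.* Part (i) is Lemma 3 with $z_i=y^\top Q_iy$.

For (ii), change coordinates so that $Q=I$. Then $h(y)\le\|y\|_2$. Let $\mu:=\min_{t\in\Delta}\lambda_{\max}(Q(t))$. The minimum exists because the objective tends to infinity at the boundary of $\Delta$. The function $\operatorname{tr}(XQ(t))$ is convex in $t$ and linear in $X$. Sion's minimax theorem and Lemma 3 therefore give

$$\mu=\max_{X\succeq0,\ \operatorname{tr}X=1}\Big(\sum_i(\operatorname{tr}XQ_i)^{p/2}\Big)^{2/p}. \tag{3}$$

Let $z_i$ be the value of $\operatorname{tr}XQ_i$ at a maximizer.

We next reduce the rank, as in [15]. The convex set $\{X\succeq0:\operatorname{tr}XQ_i=z_i\text{ for all }i\}$ is compact by Assumption 1. Choose an extreme point $X$ that minimizes the trace, so that $\operatorname{tr}X\le1$. Write $X=VV^\top$, where $V$ has $r'$ independent columns. If $r'(r'+1)/2>N$, then some nonzero symmetric $Z$ satisfies $\operatorname{tr}(VZV^\top Q_i)=0$ for all $i$. The matrices $V(I\pm\varepsilon Z)V^\top$, for small $\varepsilon$, would then contradict extremality. Hence $r'\le r$, and we pad $V$ with zeros to have $r$ columns.

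Let $m_1,\dots,m_r$ be the eigenvalues of $V^\top Q_iV$. Their sum is $z_i$. By rotation invariance and the concavity of $u\mapsto u^{p/2}$,

$$\mathbb E(\theta^\top V^\top Q_iV\theta)^{p/2}=\mathbb E\Big(\sum_jm_j\theta_j^2\Big)^{p/2}\ge z_i^{p/2}\,\mathbb E|\theta_1|^p. \tag{4}$$

Summing over $i$, we obtain

$$\mu^{p/2}\,\mathbb E|\theta_1|^p\le\mathbb E\,h(V\theta)^p\le(\mathbb E\|V\theta\|_2^2)^{p/2}\le r^{-p/2}.$$

Thus $\mu\le\kappa_{p,r}^2$. For $N=2$ we may take $r=1$. ∎

**Remark 1.** For $N=2$ and $t=(\beta,1)/(1+\beta)$, formula (2) is (1) with $1/p$ replaced by $2/p-1$. Hence $Q(t)\prec Q_{\rm H}(\beta)$ for every $\beta$ when $1<p<2$. For $p=1$, part (ii) refines the bound of [6]. The averaging in (4) is the classical argument behind the little Grothendieck inequality, and the spherical moments are those in Gordon's computation of $p$-summing norms [16].

## IV. Optimal Outer Ellipsoids

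### A. Minimum Trace for $1\le p<2$

By Lemma 3, $\operatorname{tr}Q(t)$ is minimized at $t_i\propto(\operatorname{tr}Q_i)^{p/2}$. By Theorem 1, the resulting trace is within the factor $\kappa_{p,r}^2$ of the minimum over all outer ellipsoids. For $N=2$ it equals that minimum.

### B. Minimum Volume for $1\le p<2$

For positive $t$, define

$$\Phi(t)_i:=\Big(\frac1d\operatorname{tr}\big(Q(t)^{-1}Q_i\big)\Big)^{p/2}. \tag{5}$$

Increasing $t$ decreases $Q(t)$ in the semidefinite order, so $\Phi$ preserves order. It is homogeneous of degree $1-p/2$. By Lemma 2 it has a unique fixed point $t^*$.

**Theorem 2.** The point $t^*$ is the unique minimizer of $\det Q(t)$ on $\Delta$. For $r$ as in Theorem 1,

$$\operatorname{vr}^*(\mathcal K_p)\le\operatorname{vr}(Q(t^*))\le\kappa_{p,r}\operatorname{vr}^*(\mathcal K_p). \tag{6}$$

For $N=2$, $\mathcal E(Q(t^*))$ is therefore the Löwner–John ellipsoid. For every $d$, the supremum of $\operatorname{vr}(Q(t^*))/\operatorname{vr}^*(\mathcal K_p)$ over all finite lists of summands in $\mathbb R^d$ equals $\kappa_{p,d}$.

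*Proof.* On $\Delta$ we have $Q(t)\succeq\sum_jQ_j+(t_i^{-s}-1)Q_i$ for each $i$. So the determinant tends to infinity at the boundary, and a minimizer $t$ exists. At $t$, the quantity $t_i^{-s-1}\operatorname{tr}(Q(t)^{-1}Q_i)$ does not depend on $i$. Multiplying by $t_i$ and summing shows that it equals $d$. As $s+1=2/p$, this says $t=\Phi(t)$, so $t=t^*$. Theorem 1 now gives (6).

For sharpness, let $u_1,\dots,u_N$ be the vectors of $N/d$ independent uniformly random orthonormal bases, and put $Q_i=N^{-2/p}u_iu_i^\top$. The uniform $t\in\Delta$ gives $Q(t)=I/d$ and is fixed by $\Phi$. Hence $\operatorname{vr}(Q(t^*))=d^{-1/2}$. By the law of large numbers,

$$h(y)^p=\frac1N\sum_i|\langle u_i,y\rangle|^p\longrightarrow\mathbb E|\theta_1|^p$$

almost surely for each unit $y$, with $\theta$ uniform on the sphere of $\mathbb R^d$. These functions have a common Lipschitz constant on the sphere, so the convergence is almost surely uniform. Thus $\limsup\operatorname{vr}^*(\mathcal K_p)\le(\mathbb E|\theta_1|^p)^{1/p}$. Together with (6) for $r=d$, this proves the last assertion. ∎

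**Remark 2.** Exactness already fails for three summands. Take unit vectors in the plane with $u_1+u_2+u_3=0$, and let $Q_i=u_iu_i^\top$. Then $t^*$ is uniform. Contact between $\mathcal K_p$ and the boundary of $\mathcal E(Q(t^*))$ requires equality in Hölder's inequality, so the three numbers $\langle u_i,y\rangle$ must have the same nonzero modulus. This is impossible, since their sum is zero. Hence the ellipse can be shrunk.

### C. Minimum Volume for $p\ge2$

In this range the optimal shape matrix need not be a linear combination of the $Q_i$.

**Theorem 3.** Let $2\le p\le\infty$. Suppose that $Q_i=SD_iS^\top$, with $S$ invertible and all $D_i$ diagonal. Such a representation always exists for $N=2$. Then the Löwner–John ellipsoid of $\mathcal K_p$ has shape matrix

$$Q^*=S\Big(\sum_iD_i^{p/2}\Big)^{2/p}S^\top. \tag{7}$$

For $p=\infty$, the middle factor is the entrywise maximum of the $D_i$.

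*Proof.* For $N=2$, normalize $Q_1+Q_2$ to $I$ and diagonalize $Q_1$ orthogonally. This gives the representation.

In general, let $D$ be the middle factor in (7). After applying $(SD^{1/2})^{-1}$, we may assume that the $Q_i$ are diagonal and $Q^*=I$. For finite $p$ and unit $y$, convexity gives

$$h(y)^p=\sum_i\Big(\sum_jy_j^2(Q_i)_{jj}\Big)^{p/2}\le\sum_jy_j^2\sum_i(Q_i)_{jj}^{p/2}=1,$$

with equality at the coordinate vectors. For $p=\infty$, it is immediate that $h(y)\le1$, again with equality at the coordinate vectors. So $\mathcal K_p$ lies in $\mathcal B$ and contains every coordinate vector. Lemma 1, applied to a uniformly random coordinate vector, gives $\operatorname{vr}^*(\mathcal K_p)\ge1$. ∎

**Remark 3.** For $N=2$ and $2<p<\infty$, we have $Q^*\preceq Q_1+Q_2\prec Q_{\rm H}(\beta)$ for every $\beta$. The gain can be exponential in $d$ for every $p>1$. If $Q_1=Q_2$, then Theorems 2 and 3 return $2^{2/p}Q_1$, whereas the best member of (1) is $2^{1+1/p}Q_1$. The volumes differ by the factor $2^{d(p-1)/(2p)}$.

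## V. Algorithms and Applications

### A. Computing the Optimal Parameter

Let $1\le p<2$. Starting from $t^{(0)}=(1,\dots,1)$, iterate $t^{(\ell+1)}=\Phi(t^{(\ell)})$. Each step takes $O(Nd^2+d^3)$ arithmetic operations and $O(N)$ scalar powers. Let $\hat t^{(\ell)}$ be $t^{(\ell)}$ divided by the sum of its entries, and put $\delta_0:=\delta(t^{(0)},t^{(1)})$.

**Proposition 1.** Every $Q(\hat t^{(\ell)})$ is outer, and

$$\operatorname{vr}(Q(\hat t^{(\ell)}))\le\exp\big(2\delta_0(1-p/2)^\ell\big)\,\kappa_{p,r}\operatorname{vr}^*(\mathcal K_p).$$

*Proof.* Containment is Theorem 1(i). Since $\alpha:=1-p/2\le1/2$, Lemma 2 gives $\delta(t^{(\ell)},t^*)\le2\delta_0\alpha^\ell$. Normalization at most doubles this distance, because $t^*\in\Delta$. As $s\le1$, it follows that $Q(\hat t^{(\ell)})\preceq\exp(4\delta_0\alpha^\ell)Q(t^*)$. Now apply (6). ∎

For fixed rational $p$ and rational data, $\delta_0$ is polynomially bounded in the input length. A rounding error of $\varepsilon$ in the metric $\delta$ at each step accumulates to at most $2\varepsilon$. Rounding the final coefficients of (2) upward preserves containment. So the factor $(1+\varepsilon)\kappa_{p,r}$ is attained in polynomial time.

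**Remark 4.** The numbers $d\,t_i^*$ are the block Lewis weights used in sparsification [13], [14]. The contraction argument for them is due to Cohen and Peng [12] for segments, and appears for blocks in [14]. What Theorem 2 adds is the sharp comparison with the Löwner–John ellipsoid.

### B. Application to Reachability Analysis

Consider $x(k+1)=Fx(k)+Gu(k)$ in $\mathbb R^d$. As in [1], let the initial set and the control sets be $p$-sums of centered ellipsoids. We assume that their exponents lie in $[1,2]$. At any time, the reach set $\mathcal X$ is a Minkowski sum of linear images of these sets, so

$$h_{\mathcal X}(y)=\sum_k\Big(\sum_j(y^\top Q_{kj}y)^{p_k/2}\Big)^{1/p_k}.$$

A $2$-sum is a single ellipsoid, so we may take every $p_k<2$. Let the $Q_{kj}$ satisfy Assumption 1. For a positive array $w$, put

$$Q_w:=\sum_{k,j}w_{kj}Q_{kj},\qquad z_{kj}:=\operatorname{tr}(Q_w^{-1}Q_{kj}),\qquad Z_k:=\sum_jz_{kj}^{p_k/2},$$

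and define $\Gamma(w)_{kj}:=Z_k^{1/p_k-1}z_{kj}^{p_k/2-1}$.

**Theorem 4.** The map $\Gamma$ contracts $\delta$ by the factor $1/2$. At its fixed point $w^*$, the matrix $dQ_{w^*}$ is outer for $\mathcal X$, and

$$\operatorname{vr}(dQ_{w^*})\le\kappa_{1,d}\operatorname{vr}^*(\mathcal X)<\sqrt{\pi/2}\,\operatorname{vr}^*(\mathcal X).$$

*Proof.* The exponents in $\Gamma$ are nonpositive, and $z$ decreases as $w$ increases. So $\Gamma$ preserves order. Its degree of homogeneity is $(1-1/p_k)p_k/2+1-p_k/2=1/2$, and Lemma 2 applies.

Let $t$ consist of a positive probability vector $(t_k)_k$ and, for each $k$, a positive probability vector $(t_{kj})_j$. Put $w(t)_{kj}:=t_k^{-1}t_{kj}^{1-2/p_k}$. These functions are log-convex, hence convex. They are at least one, and their maximum tends to infinity at the boundary of the parameter set. Two applications of Lemma 3 give, for every nonnegative array $z$,

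$$\inf_t\langle w(t),z\rangle=f(z)^2,\qquad f(z):=\sum_k\Big(\sum_jz_{kj}^{p_k/2}\Big)^{1/p_k}. \tag{8}$$

Hence every $Q_{w(t)}$ is outer.

Choose coordinates in which the Löwner–John ellipsoid of $\mathcal X$ is $\mathcal B$. As in (3), $\min_t\lambda_{\max}(Q_{w(t)})=f(\zeta)^2$, where $\zeta_{kj}=\operatorname{tr}XQ_{kj}$ for some $X\succeq0$ of trace one. Jensen's inequality for each $\ell_{p_k}$ norm, together with (4) for $p=1$ and $r=d$, gives

$$f(\zeta)\,\mathbb E|\theta_1|\le\mathbb E\,h_{\mathcal X}(X^{1/2}\theta)\le d^{-1/2}.$$

Thus a minimizer $t$ of $\det Q_{w(t)}$, which exists as in Theorem 2, satisfies $\operatorname{vr}(Q_{w(t)})\le\kappa_{1,d}\operatorname{vr}^*(\mathcal X)$.

It remains to identify this minimizer. Compute $z$ and $Z$ from $w(t)$. Then $t$ is a stationary point of the convex function $\langle w(\cdot),z\rangle$, so it attains the infimum in (8). By Lemma 3,

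$$t_k=Z_k^{1/p_k}/f(z),\qquad t_{kj}=z_{kj}^{p_k/2}/Z_k.$$

Therefore $w(t)=f(z)\Gamma(w(t))$, where $f(z)^2=\langle w(t),z\rangle=d$. By homogeneity, $w(t)/d$ is fixed by $\Gamma$. So $Q_{w(t)}=dQ_{w^*}$. ∎

## VI. Computational Complexity

Throughout this section, $p$ is a fixed rational number and the input is rational.

### A. The Case $1\le p<2$

Theorem 2 shows that the constant $1/\gamma_p$ cannot be improved within the family (2). We now prove the same for all polynomial-time methods. In view of Lemma 1, we need hard instances whose good solutions are spread evenly over all directions. We obtain them by splitting variables into random shares, a device familiar from zero-knowledge proofs [19].

A *system* on $n$ variables is a list of equations $e=(v_1,v_2,v_3,v_4;b)$, each standing for

$$y_{v_1}y_{v_2}y_{v_3}y_{v_4}=b,\qquad y\in\{\pm1\}^n,\quad b\in\{\pm1\}.$$

Equations may repeat, and a variable may fill several of the four slots of an equation. The system is *regular* if all variables fill the same number of slots.

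**Lemma 4.** There is an absolute constant $c\in(0,1)$ such that, for every $\eta>0$, it is NP-hard to distinguish the following cases for a regular system.

(Y) There are a sublist $\mathcal G$ and a random $y\in\{\pm1\}^n$ with $\mathbb E\,yy^\top=I$ that always satisfies all equations in $\mathcal G$. The fraction $\omega_v$ of the slots of $v$ that belong to $\mathcal G$ is at least $1/2$ for every $v$, and equals $1$ for all but at most $\eta n$ variables.

(N) Every sign vector violates at least a fraction $c$ of the equations.

*Proof.* We start from a bounded-occurrence form of Håstad's theorem, derived in the Appendix. There are absolute constants $D\ge2$ and $c_0\in(0,1)$ for which the following problem is NP-hard. The input consists of $m$ equations $xx'x''=b_e$ on distinct three-element sets of sign variables, each variable occurring between $1$ and $D$ times. One must distinguish instances in which some assignment violates at most $\eta m$ equations from those in which every assignment violates at least $c_0m$.

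For each layer $j=1,\dots,4$, introduce a variable $x^{(j)}$ for each old variable $x$, and a variable $z_e^{(j)}$ for each old equation $e$. The number $n$ of new variables lies between $4m$ and $16m$. Replace $e$ by four copies of each of the five equations

$$z_e^{(j)}x^{(j)}x'^{(j)}x''^{(j)}=1\quad(j=1,\dots,4),\qquad \prod_{j=1}^4z_e^{(j)}=b_e. \tag{9}$$

The number of slots filled by any variable is now a multiple of four, and is at most $4D$. Add trivial equations $(v,v,v,v;1)$ until it equals $4D$. The result is a regular system with $Dn$ equations.

Any new assignment defines an old one by $x=\prod_jx^{(j)}$. If all of (9) holds, then so does $e$. Thus a negative instance gives (N), with $c=4c_0m/(16Dm)=c_0/(4D)$.

For a positive instance, fix an old assignment that violates at most $\eta m$ equations. Independently for each $x$, choose the four shares $x^{(j)}$ uniformly subject to their product being the value of $x$. Define $z_e^{(j)}$ by the first four equations in (9). The shares in any two layers are independent uniform signs. The product of two distinct new variables is the product of a nonempty set of such shares, because the old equations have distinct variable sets. It therefore has mean zero, and $\mathbb E\,yy^\top=I$.

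The only violated equations are the copies of the last equation in (9) for the violated $e$. Let $\mathcal G$ consist of all the others. Then $\omega_v=1$, except for at most $4\eta m\le\eta n$ variables, for which $\omega_v=1-1/D\ge1/2$. ∎

Next we turn the system into matrices. First we *augment* it. If it has $M$ equations, take $n^2$ copies of each, and add $M$ copies of $(u,u,v,v;1)$ for every ordered pair $(u,v)$. The augmented system is regular. The added equations always hold, so (Y) is preserved when they are put in $\mathcal G$. Their purpose is to penalize real vectors whose entries have unequal magnitudes.

For an equation $e=(v_1,v_2,v_3,v_4;b)$, define $T_e\in\mathbb Q^{4\times n}$ by

$$T_ey:=\frac14H\begin{pmatrix}b\,y_{v_1}\\y_{v_2}\\y_{v_3}\\y_{v_4}\end{pmatrix},\qquad H:=\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$

Below, $\mathbb E_e$ denotes the average over the augmented system.

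**Lemma 5.** We have $\mathbb E_eT_e^\top T_e=I/n$. Moreover, the following hold.

(a) If a sign vector $y$ satisfies $e$, then $T_ey$ is a coordinate vector up to sign.

(b) In case (Y), $\mathbb E_e[\mathbf 1_{e\in\mathcal G}T_e^\top T_e]=W/n$, where $W$ is positive diagonal and $(\det W)^{1/n}\ge2^{-\eta}$.

(c) In case (N), with $\lambda:=1-c^4/4096$, every $y\in\mathbb R^n$ satisfies

$$\mathbb E_e\|T_ey\|_4^4\le\frac\lambda n\|y\|_4^4.$$

*Proof.* Since $H^\top H=4I$, we have $\|T_ey\|_2^2=\frac14\sum_jy_{v_j}^2$. Regularity gives the first assertion, and gives (b) with $W=\operatorname{diag}(\omega_v)$. The eight sign vectors in $\mathbb R^4$ with product one are the rows of $H$ and their negatives. This gives (a).

For (c), direct expansion and $2u_i^2u_j^2\le u_i^4+u_j^4$ give

$$\Big\|\frac14Hu\Big\|_4^4=\frac1{64}\Big(\sum_ju_j^4+6\sum_{i<j}u_i^2u_j^2+24\prod_ju_j\Big)\le\frac5{32}\sum_ju_j^4+\frac38\prod_ju_j.$$

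Normalize $\|y\|_4^4=n$, and put $\tau:=1-\|y\|_2^2/n\in[0,1]$. Let $\Psi(y)$ be the average of $b\prod_jy_{v_j}$ over the system before augmentation. By AM–GM and regularity, $\Psi(y)\le1$. The last display yields

$$\mathbb E_e\|T_ey\|_4^4\le\frac58+\frac3{16}\big(\Psi(y)+(1-\tau)^2\big). \tag{10}$$

Let $\sigma$ be a sign vector with $y_v=\sigma_v|y_v|$. Case (N) gives $\Psi(\sigma)\le1-2c$. Also $(y_v-\sigma_v)^4\le(y_v^2-1)^2$, so $\|y-\sigma\|_4^4/n\le2\tau$.

List the slots of a random equation in random order. By regularity, each position then holds a uniformly distributed variable. Replacing $y$ by $\sigma$ one position at a time, and applying Hölder's inequality, we get

$$\Psi(y)\le1-2c+4(2\tau)^{1/4}.$$

If $\tau\le c^4/512$, then $\Psi(y)\le1-c$. Otherwise $(1-\tau)^2\le1-c^4/512$. In both cases the right side of (10) is at most $1-3c^4/8192\le\lambda$. ∎

The constant $\lambda$ does not depend on $\eta$, so we can amplify (c) by tensor powers, as is done for matrix norms in [20]. We then use random sign sums to distinguish coordinate vectors from vectors with small entries, as in [10], [11].

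**Theorem 5.** Fix $1\le p<2$ and $\varepsilon>0$. Given $a_1,\dots,a_N\in\mathbb Q^d$ with $\sum_ia_ia_i^\top=(N/d)I$, let $\mathcal K_p$ be the $p$-sum of the segments $[-a_i,a_i]$, and put $\rho:=N^{1/p}d^{-1/2}$. If $\gamma_p+\varepsilon<1-\varepsilon$, it is NP-hard to distinguish between

$$\operatorname{vr}^*(\mathcal K_p)\ge(1-\varepsilon)\rho\qquad\text{and}\qquad\mathcal K_p\subseteq(\gamma_p+\varepsilon)\rho\,\mathcal B.$$

*Proof.* Let $k$ and $\eta$ be constants, chosen at the end. Take a system from Lemma 4, augment it, and put $d=n^k$. For a $k$-tuple $\mathbf e$ of equations, let $T_{\mathbf e}:=T_{e_1}\otimes\cdots\otimes T_{e_k}$. The list $a_1,\dots,a_N$ consists of the vectors $T_{\mathbf e}^\top\xi$, one for each $\mathbf e$ and each $\xi\in\{\pm1\}^{4^k}$. It is computable in polynomial time.

Let $\mathbf e$ and $\xi$ be independent and uniform. Lemma 5 gives $N^{-1}\sum_ia_ia_i^\top=\mathbb E\,T_{\mathbf e}^\top T_{\mathbf e}=I/d$. The support function of $\mathcal K_p$ is

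$$h(y)=N^{1/p}\big(\mathbb E|\langle\xi,T_{\mathbf e}y\rangle|^p\big)^{1/p}. \tag{11}$$

*Case (Y).* For any function $\chi(\mathbf e,\xi)$ with values in $[-1,1]$, the point $x=N^{1/p}\,\mathbb E[\chi\,T_{\mathbf e}^\top\xi]$ lies in $\mathcal K_p$. Indeed, for every $y$,

$$\langle x,y\rangle\le N^{1/p}\,\mathbb E|\langle\xi,T_{\mathbf e}y\rangle|\le h(y).$$

Let $Y$ be the tensor product of $k$ independent copies of the random vector in (Y). Then $\mathbb E\,YY^\top=I$. For each value of $Y$, take

$$\chi(\mathbf e,\xi)=\mathbf 1_{\mathbf e\in\mathcal G^k}\,\langle\xi,T_{\mathbf e}Y\rangle.$$

By Lemma 5(a), $T_{\mathbf e}Y$ is a signed coordinate vector when $\mathbf e\in\mathcal G^k$. So $\chi$ takes values in $\{0,\pm1\}$. Averaging first over $\xi$ and then using Lemma 5(b), we find that the corresponding point of $\mathcal K_p$ is

$$x=N^{1/p}d^{-1}W^{\otimes k}Y.$$

Hence $d\,\mathbb E\,xx^\top=\rho^2(W^{\otimes k})^2$, and Lemma 1 gives

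$$\operatorname{vr}^*(\mathcal K_p)\ge\rho\,(\det W)^{k/n}\ge2^{-k\eta}\rho. \tag{12}$$

*Case (N).* For every $u\in\mathbb R^d$,

$$\mathbb E\|T_{\mathbf e}u\|_4^4\le\frac{\lambda^k}{d}\|u\|_4^4,\qquad \mathbb E\|T_{\mathbf e}u\|_\infty\le\frac1d\|u\|_1. \tag{13}$$

The first inequality follows by applying Lemma 5(c) to all fibers in one tensor factor at a time. For the second, every entry of $T_{\mathbf e}u$ is a signed average of the same $4^k$ entries of $u$, counted with repetition. By regularity, a uniformly chosen one of these has a uniformly distributed index when $\mathbf e$ is random.

Fix $y$ with $\|y\|_2^2=d$, and put $z:=T_{\mathbf e}y$. Then $\mathbb E\|z\|_2^2=1$. Write $y=y'+y''$, where $y'$ keeps the entries of modulus at most $\Lambda:=\lambda^{-k/6}$. We have $\|y'\|_4^4\le\Lambda^2d$ and $\|y''\|_1\le d/\Lambda$. By (13),

$$\mathbb E\|z\|_\infty\le(\lambda^k\Lambda^2)^{1/4}+\Lambda^{-1}=2\lambda^{k/6}. \tag{14}$$

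For every $\varepsilon_1>0$ there is $\nu>0$, independent of the length of $z$, such that

$$\|z\|_\infty\le\nu\|z\|_2\quad\Longrightarrow\quad\mathbb E_\xi|\langle\xi,z\rangle|^p\le(\gamma_p^p+\varepsilon_1)\|z\|_2^p.$$

To see this, take any sequence of unit vectors with $\|z\|_\infty\to0$. By Lindeberg's central limit theorem, $\langle\xi,z\rangle$ converges in law to a standard Gaussian. The $p$-th moments converge too, since the second moments equal one and $p<2$.

If instead $\|z\|_\infty>\nu\|z\|_2$, then

$$\mathbb E_\xi|\langle\xi,z\rangle|^p\le\|z\|_2^p\le(\|z\|_\infty/\nu)^{2-p}\,(\|z\|_2^2)^{p-1}.$$

Add the two bounds and average over $\mathbf e$. Hölder's inequality with weights $2-p$ and $p-1$, together with (14), gives

$$\mathbb E|\langle\xi,T_{\mathbf e}y\rangle|^p\le\gamma_p^p+\varepsilon_1+\big(2\lambda^{k/6}/\nu\big)^{2-p}. \tag{15}$$

*Choice of constants.* Choose $\varepsilon_1$, and then $k$, so that the right side of (15) is at most $(\gamma_p+\varepsilon)^p$. These choices do not involve $\eta$. By (11), case (N) gives $h(y)\le(\gamma_p+\varepsilon)\rho\|y\|_2$ for all $y$. Finally, choose $\eta$ with $2^{-k\eta}\ge1-\varepsilon$, and use (12) in case (Y). ∎

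**Corollary 1.** Let $1\le p<2$. For every $C>1/\gamma_p$, an outer $Q$ with $\operatorname{vr}(Q)\le C\operatorname{vr}^*(\mathcal K_p)$ can be found in polynomial time. For every $1\le C<1/\gamma_p$, it is NP-hard even to compute a number between $\operatorname{vr}^*(\mathcal K_p)$ and $C\operatorname{vr}^*(\mathcal K_p)$. The hardness holds when all summands are segments, and also when all are nondegenerate.

*Proof.* The algorithm is that of Section V-A. For hardness, choose a rational $\varepsilon>0$ with $C(\gamma_p+2\varepsilon)<1-\varepsilon$, and apply Theorem 5. For nondegenerate summands, replace $a_ia_i^\top$ by $a_ia_i^\top+(\varepsilon^2/d)I$. This enlarges the body, and increases $h(y)$ by at most $\varepsilon\rho\|y\|_2$. ∎

**Remark 5.** The criterion $(\operatorname{tr}Q/d)^{1/2}$ has the same threshold. It is at least $\operatorname{vr}(Q)$, with equality for balls, so Theorem 5 applies; Section IV-A supplies the algorithm. The constant $\sqrt{\pi/2}$ in Theorem 4 is also optimal unless P = NP, since every Minkowski sum of ellipsoids is a reach set with $F=G=I$ and time-varying control sets.

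### B. The Case $2<p<\infty$

In this range, the circumradius of any $p$-sum can be encoded in the Löwner–John volume of another.

**Theorem 6.** Fix $2<p<\infty$ and $\varepsilon>0$. Given the summands of $\mathcal K_p$, let $R:=\max_{x\in\mathcal K_p}\|x\|_2$. One can construct in polynomial time a $p$-sum of ellipsoids $\widetilde{\mathcal K}_p$ with

$$R\le\operatorname{vr}^*(\widetilde{\mathcal K}_p)\le(1+\varepsilon)R.$$

*Proof.* Let $U_1,\dots,U_L$ list the products $PD$, where $P$ is a cyclic shift of $\mathbb R^d$ and $D$ is diagonal. The diagonal of $D$ runs through the rows of a Sylvester–Hadamard matrix of order $2^{\lceil\log_2d\rceil}$, truncated to length $d$. Then $L\le2d^2$. Averaging over $D$ and then over $P$ gives

$$\frac1L\sum_jU_jxx^\top U_j^\top=\frac{\|x\|_2^2}{d}I. \tag{16}$$

Let $q\ge L$ be a power of four. We use the unbiased bases of [21]. Choose $L$ parallel classes of lines in $\mathbb F_q^2$. On each line of the $j$-th class, place the $q$ rows of a Hadamard matrix of order $q$, divided by $\sqrt q$. This gives a rational orthonormal basis $\mathcal O_j$ of $\mathbb R^{q^2}$. Nonparallel lines meet once, so vectors from different bases have inner product $\pm1/q$.

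We work in $\mathbb R^{d\times q^2}$ with the Frobenius norm. For $u\in\mathcal O_j$, let $J_{j,u}x:=U_jxu^\top$. Define $\widetilde{\mathcal K}_p$ as the $p$-sum of all the ellipsoids $J_{j,u}\mathcal E(Q_i)$. It contains every $J_{j,u}\mathcal K_p$.

Take $x\in\mathcal K_p$ of norm $R$, and choose $(j,u)$ uniformly. By (16), the point $J_{j,u}x$ has second moment matrix $R^2I/(dq^2)$. Lemma 1 gives the lower bound.

For the upper bound, let $Y$ have Frobenius norm one, and put $m_{j,u}:=\|Yu\|_2^2$. The support function of $\widetilde{\mathcal K}_p$ satisfies

$$\tilde h(Y)^p=\sum_{j,u}h(U_j^\top Yu)^p\le R^p\sum_{j,u}m_{j,u}^{p/2}.$$

The $m_{j,u}$ sum to $L$, so at most $L\sqrt q$ of them exceed $q^{-1/2}$. By Gershgorin's theorem, the Gram matrix of the corresponding vectors $u$ has norm at most $1+L/\sqrt q$. These large $m_{j,u}$ therefore sum to at most $1+L/\sqrt q$. Hence

$$\sum_{j,u}m_{j,u}^{p/2}\le(1+L/\sqrt q)^{p/2}+Lq^{-(p-2)/4}.$$

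Since $p>2$, some $q$ polynomial in $L$ makes this at most $(1+\varepsilon)^p$. Then $\widetilde{\mathcal K}_p$ lies in the ball of radius $(1+\varepsilon)R$. ∎

**Remark 6.** If the summands are the segments generated by the rows of a matrix $A$, then $R=\|A\|_{2\to p}$. Assumption 1 can be arranged by appending a small multiple of the identity to $A$. Under the Exponential Time Hypothesis, this norm has no polynomial-time constant-factor approximation for $p=4$ [22, Theorem 2.5]; see [23, Appendix B] for the extension to even $p\ge4$. By Theorem 6, the same holds for $\operatorname{vr}^*(\mathcal K_p)$.

## VII. Conclusions

We have determined the Löwner–John ellipsoid of the $p$-sum of two centered ellipsoids for every $p$. For arbitrarily many summands and $1\le p<2$, the approximation threshold for its volume radius is exactly $1/\gamma_p$ unless P = NP, and the fixed point recursion for (5) reaches this threshold. For $2<p<\infty$ and many summands, our lower bound is inherited from the $2\to p$ norm, and we do not determine the best attainable factor.

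## Appendix: Parity Equations with Bounded Occurrence

We derive the starting point of Lemma 4 by the standard degree reduction of [18]. Håstad [17] proved that, for every $\eta\in(0,1/4)$, the following problem is NP-hard. Given $m_0$ parity equations with three variables each, distinguish instances in which some assignment violates at most $\eta m_0$ equations from those in which every assignment violates at least $(1/2-\eta)m_0$.

There is an absolute constant $D\ge2$ such that loopless multigraphs of every order, with maximum degree at most $D-1$ and the following property, can be constructed in polynomial time [18]. Every set $S$ of at most half the vertices has at least $|S|$ outgoing edges.

Give each occurrence of a variable its own copy. Join the copies of each variable by equality constraints along such a graph. Switching the minority copies to the majority value repairs at least as many equalities as it can break original equations. So the minimum number of violated constraints is unchanged.

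Now replace each equality $x=x'$ by the two equations $xuv=1$ and $x'uv=1$, with fresh variables $u,v$. The minimum is again unchanged. The resulting equations are on distinct three-element sets, and each variable occurs at most $D$ times. Their number $m$ satisfies $m_0\le m\le3Dm_0$. The required statement follows with $c_0=1/(12D)$.
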